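# A Zero–Infinity Law for Distribution Estimation and Universal Source Coding

Claude

*Autonomous unpublished manuscript*

***Abstract*—For any class of distributions on a standard Borel alphabet, either some Borel estimate is strongly consistent in information divergence, or every Borel estimate has, at some member of the class, almost surely infinite divergence for all sample sizes. For dominated classes the first alternative is equivalent to Kieffer's condition and to the existence of a weakly universal code. For analytic dominated classes the second is always exhibited by a single prior, and neither hypothesis can be dropped. The least cardinality of a dominated class with no universal code is the additivity of Lebesgue measure. Consequently, if ZFC is consistent, it does not decide whether a certain co-analytic class of discrete sources has a universal code.**

***Index Terms*—Universal source coding, distribution estimation, information divergence, least favorable prior, undecidability.**

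## I. Introduction

The price of coding for the wrong distribution is the information divergence. Györfi, Páli, and van der Meulen [1] found that on a countably infinite alphabet no amount of data need make this price finite. Whatever estimate is used, there is a distribution of finite entropy at which the divergence is almost surely infinite for every sample size. They obtained it by drawing at random from a small parametric family.

Their example raises three questions. Can estimation fail in a milder way on some other class? Can every failure be exhibited by drawing the distribution at random? How small can a failing class be?

The answer to the first is no, for arbitrary classes (Theorem 1). For dominated classes a single condition decides between success and failure (Theorem 2). The answer to the second is yes for analytic dominated classes (Theorem 3), and no in general (Theorem 4). The answer to the third, for dominated classes, is a cardinal whose value the usual axioms of set theory, ZFC, do not determine (Theorem 5). All results concern i.i.d. samples and convergence at each fixed distribution. No rates are claimed.

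Let $\mathcal X$ be a standard Borel space, such as a countable set or $\mathbb R^d$, and let $\mathcal P$ be the standard Borel space of distributions on it. Logarithms are to base 2. Put
$$I(\mu,\nu)=\int\log\frac{d\mu}{d\nu}\,d\mu$$
if $\mu\ll\nu$, and $I(\mu,\nu)=\infty$ otherwise. We also use this notation when $\nu$ has total mass less than one. We write $I_{\mathcal A}$ for the divergence between the restrictions to a finite partition $\mathcal A$.

Two standard facts are needed. Along a refining sequence of partitions that generates the Borel sets, $I_{\mathcal A}$ increases to $I$ [2]. On a compact metric alphabet, $I$ is jointly lower semicontinuous for weak convergence [3].

An *estimate* is a sequence of Borel maps $\hat\mu_n:\mathcal X^n\to\mathcal P$, applied to a sample $X_1,\dots,X_n$ from $\mu$. It is *strongly consistent* on a class $\mathcal M\subset\mathcal P$ if $I(\mu,\hat\mu_n)\to0$ a.s. for every $\mu\in\mathcal M$.

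*Theorem 1:* To every estimate $\{\hat\mu_n\}$ there corresponds an estimate $\{\mu_n^*\}$ with the following properties at every $\mu\in\mathcal P$.

a) If $\Pr\{I(\mu,\hat\mu_m)<\infty\}>0$ for some $m$, then $I(\mu,\mu_n^*)\to0$ a.s.

b) If $E\{I(\mu,\hat\mu_m)\}<\infty$ for some $m$, then $E\{I(\mu,\mu^*_n)\}\to0$.

Hence every class $\mathcal M$ satisfies exactly one of the following.

**(A)** Some estimate is strongly consistent on $\mathcal M$.

**(B)** For every estimate there is a $\mu\in\mathcal M$ such that $I(\mu,\hat\mu_n)=\infty$ a.s. for all $n\ge1$.

*Proof:* Let $m_1=1,m_2,\dots$ take every positive integer value infinitely often. Cut the observations into consecutive blocks of lengths $m_1,m_2,\dots$, and let $\nu_j$ be the result of applying $\hat\mu_{m_j}$ to the $j$th block. The $\nu_j$ are independent. Put
$$\sigma=\sum_{j\ge1}2^{-j}\nu_j .$$
Let $\sigma_r$ be the part of this sum that comes from blocks contained in the first $4^r$ observations. Then $\sigma_r\uparrow\sigma$.

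Fix a refining, generating sequence of partitions $\mathcal A_0,\mathcal A_1,\dots$ into nonempty cells, with $|\mathcal A_r|\le2^r$. Let $N_r(A)$ count the first $4^r$ observations that fall in $A$. For $4^r\le n<4^{r+1}$ define
$$p_r(A)=\frac{N_r(A)+1}{4^r+|\mathcal A_r|},\qquad \mu_n^*=\sum_{A\in\mathcal A_r}p_r(A)\,\sigma_r(\,\cdot\mid A).$$
If $\sigma_r(A)=0$, use a fixed point mass in $A$ in place of $\sigma_r(\cdot\mid A)$. Whenever $I(\mu,\sigma_r)<\infty$, such cells are $\mu$-null, and
$$I(\mu,\mu_n^*)=U_r+V_r,$$
where
$$U_r=\sum_{A\in\mathcal A_r}\mu(A)\log\frac{\mu(A)}{p_r(A)},\qquad V_r=I(\mu,\sigma_r)-I_{\mathcal A_r}(\mu,\sigma_r).$$
Both terms are nonnegative.

The binomial bound $E\{\mu(A)/(N_r(A)+1)\}\le1/(4^r+1)$ and Jensen's inequality give
$$E\{U_r\}\le\log\frac{4^r+2^r}{4^r+1}\le2^{-r}\log e .$$
This is summable, so $U_r\to0$ a.s. and in expectation.

Under the hypothesis of a), independence shows that almost surely $I(\mu,\nu_j)<\infty$ for some $j$. For all large $r$ we then have
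$$I(\mu,\sigma)\le I(\mu,\sigma_r)\le I(\mu,\nu_j)+j<\infty. \tag{1}$$
Since $d\sigma_r/d\sigma\uparrow1$, dominated convergence gives $I(\mu,\sigma_r)\to I(\mu,\sigma)$. Therefore
$$V_r\le I(\mu,\sigma_r)-I_{\mathcal A_r}(\mu,\sigma)\to0,$$
which proves a).

Under the hypothesis of b), fix $j$ with $m_j=m$. For large $r$, (1) bounds $V_r$ by the integrable variable $I(\mu,\nu_j)+j$. Hence $E\{V_r\}\to0$, which proves b).

Finally, (A) and (B) exclude each other. If (B) fails, some estimate satisfies the hypothesis of a) at every $\mu\in\mathcal M$, and (A) follows. □

*Remark 1:* With a fixed measure in place of $\sigma_r$, the estimate $\mu^*_n$ is essentially Barron's histogram, studied by Barron, Györfi, and van der Meulen [4]. The new point is that the reference measure can be assembled from the data. This turns their sufficient condition into an exact alternative, with no assumption on the class.

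## II. For a Dominated Class, Kieffer's Condition Decides the Alternative

A *code* is a sequence of distributions $Q_n$ on $\mathcal X^n$. Its redundancy per letter is
$$R_n=\frac1nI(\mu^n,Q_n).$$
It is *weakly universal* for $\mathcal M$ if $R_n\to0$ for every $\mu\in\mathcal M$. On a countable alphabet with finite entropy, the Kraft inequality and Shannon's construction make this equivalent to the usual definition by uniquely decodable codes.

A class is *dominated* if its members are all absolutely continuous with respect to one distribution $\lambda$. Every class on a countable alphabet is dominated, and so is every class of densities on $\mathbb R^d$.

*Condition K:* There is a distribution $\nu$ such that $I(\mu,\nu)<\infty$ for all $\mu\in\mathcal M$.

This is the form given in [1] to a condition of Kieffer [5]. As noted there, it is preserved under countable unions of classes: one mixes the corresponding distributions $\nu$.

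*Theorem 2:* Let $\mathcal M$ be any class.

a) If Condition K holds, there is an estimate that is consistent on $\mathcal M$ both a.s. and in expectation, and there is a weakly universal code.

b) If Condition K fails, every code has $R_n=\infty$ for all $n$ at some $\mu\in\mathcal M$.

c) If Condition K fails and $\mathcal M$ is dominated, then (B) holds.

Thus, for a dominated class, Condition K is necessary and sufficient for weakly universal coding, and for consistent estimation a.s., in probability, or in expectation.

*Proof:* For a), apply Theorem 1 to the constant estimate $\hat\mu_n=\nu$. Here $V_r\le I(\mu,\nu)+1$ for every $r$, so all the expected divergences are finite. Let $Q_n$ give the first letter the law $\nu$, and the $(k+1)$st letter the conditional law $\mu_k^*$. By the chain rule,
$$nR_n=I(\mu,\nu)+\sum_{k=1}^{n-1}E\{I(\mu,\mu_k^*)\}=o(n).$$

For b), let $q_n$ be the first marginal of $Q_n$ and put $\nu=\sum_n2^{-n}q_n$. Then $I(\mu,\nu)\le n+nR_n$ for every $n$. Hence
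$$I(\mu,\nu)=\infty\ \Longrightarrow\ R_n=\infty\ \text{ for all }n. \tag{2}$$

For c), let $\lambda$ dominate $\mathcal M$. Given an estimate, feed it samples from $\lambda$ and average the outputs:
$$\nu=\sum_{n\ge1}2^{-n}\int\hat\mu_n(x)\,\lambda^n(dx).$$
Suppose that $\mu\ll\lambda$ and that $I(\mu,\hat\mu_n)<\infty$ with positive probability. For some finite $L$, the set $\{x:I(\mu,\hat\mu_n(x))\le L\}$ has positive $\mu^n$-measure, and therefore positive $\lambda^n$-measure. Lemma 1 (see Appendix) gives $I(\mu,\nu)<\infty$. So, for $\mu\ll\lambda$,
$$I(\mu,\nu)=\infty\ \Longrightarrow\ I(\mu,\hat\mu_n)=\infty\ \text{ a.s. for all }n. \tag{3}$$
If Condition K fails, the premises of (2) and (3) each hold at some member of $\mathcal M$. □

*Remark 2:* The sufficiency of Condition K for estimation is due to [4]. Its equivalence with universal coding on countable alphabets is due to [5]; see also [1], [6]. The addition here is its necessity for estimating densities, where an estimate can take uncountably many values. Domination is needed in c): the class of all point masses on $[0,1]$ violates Condition K, yet one observation identifies the distribution.

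*Remark 3:* The failure occurs already in location families. Let $f$ be a density on $[0,1]$, and let $\mu_\theta$ have density $f(x-\theta)$, $0\le\theta\le1$. If $\int f\log f<\infty$, Condition K holds with the uniform distribution on $[0,2]$.

Suppose instead that $\int f\log f=\infty$. Let $g$ be the density of the absolutely continuous part of an arbitrary $\nu$. Then
$$\int_0^1\!\!\int f(x-\theta)\log^+g(x)\,dx\,d\theta\le\int\log^+g\le1,$$
so $I(\mu_\theta,\nu)=\infty$ for almost every $\theta$. By (3), every estimate has a.s. infinite divergence for almost every $\theta$ and all $n$. An example is $f(x)=1/(x\ln^2(e/x))$, although here the smallest observation locates $\theta$ with an exponentially small error.

## III. For an Analytic Dominated Class, Every Failure Is Exhibited by a Prior

A class is *analytic* if it is the image of a standard Borel space under a Borel map. This covers all Borel classes and all Borel parametric families, of finite or infinite dimension. A *prior on* $\mathcal M$ is a distribution on $\mathcal P$ concentrated on a Borel subset of $\mathcal M$.

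In (B) the bad distribution may depend on the estimate. The next theorem gives one random choice that works against all estimates.

*Theorem 3:* Let $\mathcal M$ be an analytic class that violates Condition K. Then there is a prior $\pi$ on $\mathcal M$ such that, for every distribution $\nu$,
$$I(\mu,\nu)=\infty\quad\text{for }\pi\text{-almost every }\mu. \tag{4}$$
Consequently, every code has $R_n=\infty$ for all $n$, at $\pi$-almost every $\mu$. If $\mathcal M$ is also dominated, every estimate has $I(\mu,\hat\mu_n)=\infty$ a.s. for all $n$, at $\pi$-almost every $\mu$.

*Proof:* We find a part of the class in which Condition K fails in every neighborhood (Step 1), build a tree of finite priors inside it (Step 2), and descend the tree at random (Step 3).

Every standard Borel space is Borel isomorphic to a compact metric space, so we may assume that $\mathcal X$ is one. Then $\mathcal P$ is compact and metrizable under weak convergence. Since $\mathcal M$ is analytic, $\mathcal M=\varphi(\mathbb N^{\mathbb N})$ for a continuous map $\varphi$ [7]. A *cylinder* is the set of sequences that begin with a given finite word.

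Step 1) Call a subset of $\mathbb N^{\mathbb N}$ *small* if its image under $\varphi$ satisfies Condition K. Let $O$ be the union of all small cylinders, and let $F$ be its complement. There are only countably many cylinders, so $O$ is small and $F$ is nonempty.

If a cylinder $C$ meets $F$, then $C\cap F$ is not small. Otherwise $C\subset(C\cap F)\cup O$ would be small, and hence contained in $O$. In particular,
$$\sup_{\mu\in\varphi(C\cap F)}I(\mu,\nu)=\infty\quad\text{for every }\nu. \tag{5}$$

Step 2) We construct a finitely branching tree whose nodes are labeled by cylinders meeting $F$. The root, at level 0, is labeled by the whole space.

Let a node at level $k-1$ be labeled $C$. By (5), Lemma 2 (see Appendix) applies to $\varphi(C\cap F)$ with $L=k$ and $\varepsilon=2^{-k}$. It gives points $\theta_1,\dots,\theta_s\in C\cap F$, probabilities $p_1,\dots,p_s$, and open sets $G_i\ni\varphi(\theta_i)$ such that, for every $\nu$,
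$$\sum\{p_i:\ I(\mu,\nu)\le k\text{ for some }\mu\in G_i\}\le2^{-k}. \tag{6}$$
Choose cylinders $C_i\subset C$, given by words of length at least $k$, with $\theta_i\in C_i$ and $\varphi(C_i)\subset G_i$. These label the children of the node.

Step 3) Descend from the root, choosing the $i$th child of the current node with probability $p_i$. The cylinders along the path shrink to a point $\theta$. Let $\pi$ be the law of $\mu=\varphi(\theta)$. The space of paths is compact and $\mu$ depends continuously on the path, so $\pi$ is concentrated on a compact subset of $\mathcal M$.

Fix $\nu$ and condition on the node reached at level $k-1$. If its $i$th child is chosen, then $\mu\in G_i$. Thus (6) yields
$$\pi\{\mu:I(\mu,\nu)\le k\}\le2^{-k}.$$
Letting $k\to\infty$ proves (4). The remaining assertions follow from (2) and (3). □

*Remark 4:* Davisson [8] distinguished codes that are universal on average under a prior from codes that are universal at every source. Theorems 2 and 3 connect the two for analytic classes of memoryless sources: if each prior has a code with vanishing average redundancy, then one code is weakly universal for the whole class.

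The redundancy–capacity theorem [9] and its strong form, due to Merhav and Feder [10], concern the supremum of the redundancy over the class. That supremum can be infinite even when a weakly universal code exists. Lemma 2 is a form of the strong converse in [10], made stable under perturbation. Step 1 is a standard device for analytic sets; compare [11].

*Remark 5:* Analyticity cannot be dropped, even on a countable alphabet. Let $\mathcal K$ be the compact class carrying $\pi$. By (4), $\pi$ has no atoms. Let $\mathcal B$ be a Bernstein subset of $\mathcal K$, that is, a set which meets every nonempty perfect subset of $\mathcal K$ but contains none [7]. For each $\nu$, the Borel set $\{\mu\in\mathcal K:I(\mu,\nu)=\infty\}$ is uncountable, so it contains a perfect set and meets $\mathcal B$. Thus $\mathcal B$ violates Condition K. However, its Borel subsets are countable, so no prior on $\mathcal B$ satisfies (4).

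## IV. Without Domination, Every Estimate Can Fail Although No Prior Shows It

Randomization also underlies the theorem of Devroye and Györfi [12] that no estimate is consistent in total variation for all distributions. For undominated classes this method can miss even the most complete failure.

*Theorem 4:* There is a Borel class $\mathcal M$ on $\mathcal X=\mathbb N^{\mathbb N}$ with the following properties.

a) For every prior $\pi$ on $\mathcal M$ there is a Borel map $T:\mathcal X\to\mathcal P$ such that $T(X_1)=\mu$ a.s., for $\pi$-almost every $\mu$.

b) For every estimate there is a $\mu\in\mathcal M$ such that $\hat\mu_n$ is a.s. singular to $\mu$ for all $n$. In particular, (B) holds.

*Proof:* We define a class of sources that describe themselves and prove a) (Step 1). Against a given estimate we then construct a source that occasionally gives a false description (Step 2), and show that this suffices (Step 3).

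Step 1) Metrize weak convergence by
$$d(\mu,\nu)=\sum_{m\ge1}2^{-m}d_m(\mu,\nu),$$
where $d_m\le1$ is the total variation distance between the laws of the first $m$ coordinates. Consider the distributions that put rational masses on finitely many eventually constant sequences. List them as $\rho_1,\rho_2,\dots$, each one infinitely often. Define the Borel class
$$\mathcal M=\Big\{\mu:\ \lim_{k\to\infty}\int d(\rho_{x_k},\mu)\,\mu(dx)=0\Big\},$$
where $x_k$ is the $k$th coordinate of $x$.

For a prior $\pi$ on $\mathcal M$, the $\pi$-averages of these integrals tend to zero. They are therefore summable along some subsequence $k_j$. Let $T(x)=\lim_j\rho_{x_{k_j}}$ where the limit exists, and $T(x)=\rho_1$ elsewhere. This proves a).

Step 2) Fix an estimate. A Borel map between Polish spaces has a continuous restriction to some dense $G_\delta$ set [7]. So there are dense open sets $O_{n,1}\supset O_{n,2}\supset\cdots$ in $\mathcal X^n$ such that $\hat\mu_n$ is continuous on $\Gamma_n=\bigcap_iO_{n,i}$. Put $\varepsilon_i=1/\lceil\log(i+3)\rceil$. Then $\varepsilon_i\le1/2$, $\varepsilon_i\to0$, and $\sum_i\varepsilon_i^n=\infty$ for every $n$.

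We define $\mu$ in stages. Before stage $i$ we have fixed the law of the first $m=m_{i-1}$ coordinates, with rational masses on a finite set $H$ of words. Initially $m_0=0$.

We choose an extension $e(h)$ of each $h\in H$, all of one length $m_i>m$, and a finite set $D\subset\mathbb N$. The requirement is that for every $n\le i$ and all distinct $h_1,\dots,h_n\in H$, the product $B$ of the cylinders of $e(h_1),\dots,e(h_n)$ satisfies
$$B\subset O_{n,i},\qquad \hat\mu_n(z)\{y:y_{m+1}\notin D\}\le2^{-i}\quad\text{for all }z\in B\cap\Gamma_n. \tag{7}$$

To achieve this, start from $e(h)=h$ and $D=\emptyset$, and treat the finitely many tuples in turn. The current product contains a point $z^0\in\Gamma_n$. Enlarge $D$ until the probability in (7) is strictly less than $2^{-i}$ at $z^0$. The event in (7) is both open and closed, so by continuity the inequality holds near $z^0$ in $\Gamma_n$. Lengthen the $n$ words along the components of $z^0$ until (7) holds.

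Further lengthening of the words, or enlargement of $D$, preserves (7). We may therefore equalize the lengths, and add to $D$ the $(m+1)$st letter of every $e(h)$.

Now choose $a_i\notin D$ such that the first $m$ coordinates have the already fixed law under $\rho_{a_i}$. With conditional probability $1-\varepsilon_i$, continue each $h\in H$ by $a_i,a_i,\dots,a_i$ up to length $m_i$. With conditional probability $\varepsilon_i$, continue it to $e(h)$; we then say that the observation *deviates* at stage $i$. The stages together define $\mu$.

For $m_{i-1}<k\le m_i$,
$$\int d(\rho_{x_k},\mu)\,\mu(dx)\le\varepsilon_i+2^{-m_{i-1}},$$
so $\mu\in\mathcal M$.

Step 3) Fix $n$ and draw $X_1,\dots,X_n$ from $\mu$. The deviations are independent over observations and stages. Since $\sum_i\varepsilon_i(1-\varepsilon_i)=\infty$, the $n$ observations a.s. have distinct initial words from some stage on. Since $\sum_i\varepsilon_i^n=\infty$, there are a.s. infinitely many later stages $i\ge n$ at which all of them deviate.

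At each such stage the sample lies in a product $B$ satisfying (7). It thus belongs to infinitely many $O_{n,i}$, and hence to $\Gamma_n$. For these stages the event $E_i=\{y:y_{m_{i-1}+1}=a_i\}$ has
$$\hat\mu_n(E_i)\le2^{-i},\qquad \mu(E_i)=1-\varepsilon_i .$$
The total variation distance between $\hat\mu_n$ and $\mu$ is therefore one, which proves b). □

*Remark 6:* The example builds on Blackwell's theorem [13] that no Borel function identifies limits in probability from a single sample path. See also the work of Mauldin, Preiss, and von Weizsäcker on orthogonal kernels [14]. Theorem 4 allows any finite number of paths, and it excludes all overlap between the estimate and the source.

The restriction to Borel estimates matters in b). Under the continuum hypothesis, Mokobodzki's medial limit [15], applied to the probabilities of cylinders under $\rho_{x_k}$, gives a universally measurable $T$ that works for all $\mu\in\mathcal M$. We do not know whether, under that hypothesis, every failure of universally measurable estimation on an analytic class is exhibited by a prior.

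## V. The Existence of a Universal Code Can Be Undecidable

Every countable class satisfies Condition K, whereas the family in [1] has the cardinality of the continuum. Let $\operatorname{add}(\mathcal N)$ be the least number of Lebesgue null sets whose union is not null.

Call $F\subset\mathbb N^{\mathbb N}$ *captured* if there are sets $S(k)\subset\mathbb N$ with $|S(k)|\le k$ such that each $f\in F$ has $f(k)\in S(k)$ for all but finitely many $k$. We use Bartoszyński's theorem [16], [17]: $\operatorname{add}(\mathcal N)$ is the least cardinality of a set that is not captured.

*Theorem 5:* The least cardinality of a dominated class with no weakly universal code is $\operatorname{add}(\mathcal N)$. It is attained on a countable alphabet, by a class whose members all have entropy 2.

*Proof:* By Theorem 2 it suffices to consider Condition K.

Let $\mathcal M$ be dominated by $\lambda$ and have fewer than $\operatorname{add}(\mathcal N)$ members. Take a countable dense set in $L^1(\lambda)$. Let $e_1,e_2,\dots$ list the absolute values of its elements and of their differences. For the density $f$ of a member of $\mathcal M$, choose $f_k$ in the dense set with $\|f-f_k\|_1\le4^{-k}$, and put $h_k=|f_{k+1}-f_k|$. Then
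$$f\le|f_1|+\sum_{k\ge1}h_k\quad\text{a.e.},\qquad\|h_k\|_1\le2\cdot4^{-k}.$$

Each sequence $(h_k)$ takes values in the countable list, so these sequences are captured by sets $S(k)$. We may discard from $S(k)$ all elements of norm greater than $2\cdot4^{-k}$. With sufficiently small $c_j>0$, the function
$$g=\sum_k\sum_{h\in S(k)}h+\sum_jc_je_j$$
is integrable. The first sum covers all but finitely many terms in the bound on $f$, and a multiple of the second covers the rest. Hence $f\le C_f\,g$ for a finite constant $C_f$. Condition K holds for the distribution with density proportional to $g$.

For the converse, take the finite words over $\mathbb N$ as the alphabet, and put $n_k=2^{2^{k+1}}$. For $f\in\mathbb N^{\mathbb N}$ define
$$\mu_f\big(\{(f(1),\dots,f(n_k))\}\big)=2^{-k},\qquad k\ge1. \tag{8}$$
Each $\mu_f$ has entropy 2. Given $\nu$, let $W_k$ be the set of words of length $n_k$ that have $\nu$-probability at least $1/n_{k-1}$. Then $|W_k|\le n_{k-1}$. For $n_{k-1}<j\le n_k$, let $S(j)$ be the set of $j$th letters of the words in $W_k$, so that $|S(j)|\le j$. For $j\le n_0$ let $S(j)$ be empty.

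If $I(\mu_f,\nu)<\infty$, then
$$\sum_k2^{-k}\log\frac1{\nu(\{(f(1),\dots,f(n_k))\})}<\infty .$$
The terms are eventually at most one, which says that $(f(1),\dots,f(n_k))\in W_k$ for all large $k$. Thus $f(j)\in S(j)$ for all large $j$. Consequently,
$$F\text{ is not captured}\ \Longrightarrow\ \{\mu_f:f\in F\}\text{ violates Condition K}. \tag{9}$$
Bartoszyński's theorem provides such an $F$ of cardinality $\operatorname{add}(\mathcal N)$. □

*Corollary 1:* If ZFC is consistent, then it neither proves nor refutes either of the following statements.

a) Every class of $\aleph_1$ memoryless sources of finite entropy on a countable alphabet has a weakly universal code.

b) The class $\mathcal M_0$ defined below has a weakly universal code. This class is co-analytic (its complement is analytic), and consists of sources of entropy 2 on a countable alphabet.

*Proof:* Gödel's axiom of constructibility implies $\operatorname{add}(\mathcal N)=\aleph_1$. Martin's axiom with the negation of the continuum hypothesis implies $\operatorname{add}(\mathcal N)>\aleph_1$. Each assumption is consistent with ZFC if ZFC is consistent [17], [18]. This settles a).

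The constructible elements of $\mathbb N^{\mathbb N}$ form a $\Sigma^1_2$ set of cardinality at most $\aleph_1$. By the Kondô–Addison uniformization theorem [18, Ch. 25], a fixed formula defines a co-analytic set of pairs $(f,g)$ whose first components are exactly the constructible $f$, each occurring once. Let $F_0$ consist of the interleaved sequences $(f(1),g(1),f(2),g(2),\dots)$ of these pairs. Using (8), put
$$\mathcal M_0=\{\mu_h:h\in F_0\}.$$
The map $h\mapsto\mu_h$ is a Borel injection, so $\mathcal M_0$ is co-analytic.

Under the axiom of constructibility every $f$ occurs as a first component. Then $F_0$ is not captured, and (9) shows that there is no weakly universal code. Under the other assumption, $|\mathcal M_0|\le\aleph_1<\operatorname{add}(\mathcal N)$, and there is one. □

*Remark 7:* Ben-David *et al.* [19] showed that learnability in a certain maximization problem is independent of ZFC. The learners in question there cannot be Borel [20]. In Corollary 1 no measurability issue arises, since a code is a countable table of codewords. By Theorem 2, the corollary applies equally to consistent estimation.

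*Remark 8:* For uniform convergence of the redundancy on a countable alphabet, Hosseini and Santhanam [21] give a criterion in the form of a limit formula. Weak universality admits no Borel criterion, even for classes that are compact in total variation.

To see this, take $a\in\{0,1\}^{\mathbb N}$ and $c_k\in\{1,\dots,2^{2^k}\}$, and let $\mu_{a,c}$ put mass $2^{-k}$ on the letter $(k,a_kc_k)$. For a nonempty compact set $Z$ of binary sequences, let $\mathcal M_Z$ consist of all $\mu_{a,c}$ with $a\in Z$. This class is compact and depends continuously on $Z$ in the Hausdorff metric.

If all members of $Z$ are eventually zero, then $\mathcal M_Z$ is countable and satisfies Condition K. Otherwise, pick $a\in Z$ with infinitely many ones. For any $\nu$, choosing $c_k$ with $\nu(\{(k,c_k)\})\le2^{-2^k}$ gives $I(\mu_{a,c},\nu)=\infty$. By a theorem of Hurewicz [7, Sec. 27], the compact sets consisting of eventually zero sequences do not form a Borel family. Hence neither do the compact classes that have a weakly universal code.

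## Appendix

*Lemma 1:* Let $W$ be a distribution on $\mathcal P$ with mean $\bar\nu$. If $W\{\nu:I(\mu,\nu)\le L\}\ge p>0$, then
$$I(\mu,\bar\nu)\le L+\log(1/p).$$

*Proof:* Let $\nu'$ be the mean of $W$ conditioned on the indicated set. Convexity gives $I(\mu,\nu')\le L$, and $\bar\nu\ge p\nu'$. □

*Lemma 2:* Let $\mathcal X$ be compact metric. Let $\mathcal C\subset\mathcal P$ satisfy $\sup_{\mu\in\mathcal C}I(\mu,\nu)=\infty$ for every $\nu$. For all $L<\infty$ and $0<\varepsilon<1$ there are $\mu_1,\dots,\mu_s\in\mathcal C$, a probability vector $p$, and open sets $G_i\ni\mu_i$ such that, for every $\nu$,
$$\sum\{p_i:\ I(\mu,\nu)\le L\text{ for some }\mu\in G_i\}\le\varepsilon .$$

*Proof:* The sets
$$\{\nu:I(\mu,\nu)\le L+\log(1/\varepsilon)\},\qquad\mu\in\mathcal C,$$
are compact and have empty intersection. Choose $\mu_1,\dots,\mu_s$ whose sets already have empty intersection, and put $J(\nu)=\{i:I(\mu_i,\nu)\le L\}$.

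Consider the finite zero-sum game in which one player chooses an index $i$, the other chooses one of the sets $J(\nu)$, and the second player receives 1 if $i\in J(\nu)$ and 0 otherwise. If its value were at least $\varepsilon$, some finitely supported $W$ would satisfy
$$W\{\nu:I(\mu_i,\nu)\le L\}\ge\varepsilon\quad\text{for all }i .$$
By Lemma 1 its mean would lie in the empty intersection. So the value is less than $\varepsilon$, and the minimax theorem gives $p$ with $p(J(\nu))\le\varepsilon$ for every $\nu$.

Suppose the conclusion failed for the balls of radius $1/j$ about the $\mu_i$, for every $j$. We would obtain distributions $\nu_j$, index sets $J_j$ with $p(J_j)>\varepsilon$, and distributions $\mu_{i,j}$ within $1/j$ of $\mu_i$ such that $I(\mu_{i,j},\nu_j)\le L$ for $i\in J_j$. Along a subsequence, $J_j$ equals a fixed set $J$ and $\nu_j$ converges to some $\nu$. Lower semicontinuity gives $J\subset J(\nu)$, which contradicts $p(J(\nu))\le\varepsilon$. □
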